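# Robust Matroid Bandit Optimization: A Short Regret Analysis by Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main regret guarantee of Tao, Cheng, Dressler, Cai and Yu for `ROMM`, an optimistic greedy algorithm for matroid bandits with $\epsilon$-contaminated feedback. The existing analysis matches the chosen basis to an optimal one and then counts errors for every pair of arms. Both steps can be removed. If each confidence bound is rounded down to the mean of an optimal arm, the greedy basis is still a maximum-weight basis, and the regret bound reduces to a sum of $n^{-1/2}$. The proof keeps the original constants and contamination threshold. It also yields the instance-independent bounds and a corrected instance-dependent bound for large contamination.

*Keywords:* Multi-Armed Bandits, Matroids, Greedy Algorithm, Robustness.

## 1. Introduction

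Many selection problems, such as choosing a spanning tree of a network, ask for a maximum-weight basis of a matroid. When the weights must be learned from noisy observations of the selected items, the task is called *matroid bandit optimization*. Tao et al. [1] study the case where an adversary alters an $\epsilon$ fraction of these observations. Their main theorem [1, Theorem 2] says that, for small $\epsilon$, each sub-optimal arm $a$ costs only $O(\log T/\Delta_a)$, with no factor depending on the rank. Their other upper bounds are derived from its proof. In this paper, we show that the only matroid fact needed is the correctness of the greedy algorithm.

**Prior Arts.** The closest earlier analysis is that of Kveton et al. [2], which [1] adapts. It constructs an exchange bijection between two bases, assigns a sampling threshold to each pair of a sub-optimal and an optimal arm, maximizes over the pair counts, and bounds a telescoping sum over the ordered gaps. The bijection reappears in the analysis of Thompson sampling [3], and fractional exchanges take its place for polymatroids [4]. For uncontaminated Bernoulli feedback, other algorithms attain the optimal asymptotic constant [5, 6].

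Several of our ingredients are known. That the greedy basis depends only on an ordering is classical [7, 8]. Tzeng et al. [9] combine this fact with geometric rounding of arm statistics to obtain a faster algorithm. Charging each pull a truncated confidence width appears in [10] and in the clipping method of [11]. The union bound over sample sizes is from [12], and the treatment of contamination bias follows [13, 1]. The step we have not seen before is to round the indices to the unknown optimal means, within the analysis only.

**Our Contributions.**

- We prove [1, Theorem 2] with its stated constants (Theorem 1). The proof needs no exchange bijection, pair counts or telescoping over gaps.
- We deduce bounds for every $\epsilon<1/4$ (Theorems 2 and 3). The lower bounds of [1] are separate results and are not treated here.
- We identify two necessary corrections. The exploration bonus must contain the estimator's constant, as it does in the confidence interval analyzed in [1] but not in the pseudocode there. In addition, [1, Theorem 4] fails as stated. Section 4 gives an example for each.

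## 2. Preliminaries

### 2.1. Combinatorial Optimization over a Matroid

A matroid consists of a ground set $E$ of size $N$ and a nonempty family $\mathcal I$ of *independent* subsets of $E$. The family is closed under taking subsets and has the exchange property: if $X,Y\in\mathcal I$ and $|X|<|Y|$, then $X\cup\{b\}\in\mathcal I$ for some $b\in Y\setminus X$. The maximal independent sets, or *bases*, have a common size $K$. We write $z(A)=\sum_{a\in A}z_a$.

Given an ordering of $E$, the greedy algorithm scans the elements and keeps each one that preserves independence. Its output is a basis. We include the standard proof of its correctness [7, 8].

**Lemma 1 (Greedy Optimality).** Let $A$ be the greedy basis of an ordering. If $z\in\mathbb R^E$ is nonincreasing along that ordering, then $z(A)\ge z(B)$ for every basis $B$.

*Proof of Lemma 1.* List $A=\{a_1,\dots,a_K\}$ and $B=\{b_1,\dots,b_K\}$ in scan order, and fix $k$. By the exchange property, some $b_j$ with $j\le k$ lies outside $\{a_1,\dots,a_{k-1}\}$ and can be added to it. If $b_j$ preceded $a_k$, it would have been kept and would belong to that set. Hence $z_{a_k}\ge z_{b_j}\ge z_{b_k}$. Sum over $k$. □

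### 2.2. Matroid Bandit Optimization

Each base arm $a\in E$ has $\sigma$-sub-Gaussian feedback $x_a(t)$ with mean $\mu_a$. The vectors $x(t)$ are i.i.d., and their coordinates may be dependent. As in [1], the learner starts with one observation of each arm. In round $t=1,\dots,T$, it selects a basis $A(t)$ before $x(t)$ is drawn, and then observes each selected arm. For a basis $A^\star$ maximizing $\mu(\cdot)$, the expected regret is

$$
\mathcal R_T=\sum_{t=1}^T\mathbb E\big[\mu(A^\star)-\mu(A(t))\big].\tag{1}
$$

Let $a_1^\star,\dots,a_K^\star$ list $A^\star$ by nonincreasing mean, and let $\overline{A^\star}=E\setminus A^\star$. The *gaps* of $a\in\overline{A^\star}$ are $\Delta_{a,k}=\mu_{a_k^\star}-\mu_a$. Let $H_a$ be the number of its positive gaps and $\Delta_a$ the smallest of them, with $\Delta_a=\infty$ if there are none. We assume that some arm has a positive gap, since otherwise the regret is zero. Put

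$$
\Delta_{\min}=\min_{a\in\overline{A^\star}}\Delta_a,\qquad G=\sum_{a\in\overline{A^\star}}\sum_{k=1}^{H_a}\Delta_{a,k}.
$$

### 2.3. Contamination Model

An adaptive adversary may replace observations by arbitrary values. For every arm and every $n$, at most $\epsilon n$ of that arm's first $n$ observations are replaced, as in [13]. Regret is measured with the true rewards.

## 3. Regret Analysis of `ROMM`

### 3.1. The `ROMM` Framework

**Definition 1 (Robust Mean Estimator).** An estimator is *robust with constant $C>0$* if the following holds for all $n\ge1$ and $0<\delta\le 1/(n^2+n)$. Given an $\epsilon$-contaminated version of $n$ i.i.d. $\sigma$-sub-Gaussian samples, its error exceeds

$$
I(\epsilon,\delta,n)=\frac{C\sigma\sqrt{\log(1/\delta)}}{1-2\epsilon}\left(\frac1{\sqrt n}+\epsilon\right)
$$

with probability at most $\delta$.

Definition 2 of [1] requires this for all $\delta<1$, so every estimator allowed there is allowed here. Let $\widehat\mu_{a,n}$ be the estimate from the first $n$ observations of $a$, padded with fresh clean samples if fewer are collected. Then, in the stated range of $\delta$,

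$$
\mathbb P\big(|\widehat\mu_{a,n}-\mu_a|>I(\epsilon,\delta,n)\big)\le\delta.\tag{2}
$$

Equations (1) and (2), on which [1] also relies, are all we use about the feedback and the adversary.

Let $T_a(t-1)\in\{1,\dots,t\}$ be the number of observations of $a$ before round $t$. In that round, `ROMM` sorts the arms by nonincreasing index

$$
U_a(t)=\widehat\mu_{a,n}+I(\epsilon,t^{-3},n),\qquad n=T_a(t-1),\tag{3}
$$

and plays the greedy basis. Ties are broken arbitrarily.

**Remark 1.** The part of $I$ that does not depend on $n$ is common to all arms, so (3) gives the same ordering as the bonus $\frac{C\sigma}{1-2\epsilon}\sqrt{3\log t/n}$. The interval $I(\epsilon,t^{-3},n)$ is the one that defines the good events and produces the constants in the proof in [1]. The pseudocode there has $2$ in place of $\sqrt3\,C$; see Example 1.

### 3.2. Performance Guarantees

Throughout, let

$$
L=4\sqrt3\,C\sigma\sqrt{\log T},\qquad\text{and}\qquad\theta=\frac{\epsilon L}{1-4\epsilon}\quad\text{for }\epsilon<\tfrac14 .
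$$

**Theorem 1 (Instance-Dependent Bound for Small $\epsilon$; [1, Theorem 2]).** If $\epsilon\le\frac{\Delta_{\min}}{4\Delta_{\min}+4\sqrt3C\sigma\sqrt{\log T}}$, then

$$
\mathcal R_T\le 96C^2\sigma^2\sum_{a\in\overline{A^\star}}\frac{\log T}{\Delta_a}+\frac{\pi^2}{6}\sum_{a\in\overline{A^\star}}\sum_{k=1}^{H_a}\Delta_{a,k}.
$$

*Proof of Theorem 1.* Let $m=\min_{a\in\overline{A^\star}}\mu_a$. The sum $\sum_{b\in A^\star}(\mu_b-m)_+$ consists of the positive gaps of one arm, so it is at most $G$. It also bounds the regret of any single round, which settles $T=1$. For $T\ge2$, the hypothesis says that $\epsilon<1/4$ and $\theta\le\Delta_{\min}$.

**Rounding.** Define

$$
f(u)=\max\big(\{m\}\cup\{\mu_b: b\in A^\star,\ \mu_b\le u\}\big).
$$

Since $f$ is nondecreasing, the ordering used in round $t$ also sorts the weights $z_a=f(U_a(t))$. Lemma 1 gives $z(A(t))-z(A^\star)\ge0$. Adding this to the regret and cancelling the common arms, we obtain

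$$
\mu(A^\star)-\mu(A(t))\le\sum_{b\in A^\star\setminus A(t)}\big[\mu_b-f(U_b(t))\big]+\sum_{a\in A(t)\setminus A^\star}\big[f(U_a(t))-\mu_a\big].\tag{4}
$$

**Optimal arms.** The bracket of $b$ is at most $\mu_b-m$, and it is positive only if $U_b(t)<\mu_b$. By (2) and a union bound over $n\le t$, this event has probability at most $t^{-2}$ (trivially so for $t=1$). The first sum in (4) therefore has expectation at most $G/t^2$.

**Sub-optimal arms.** Let $g_{a,n}$ be the positive part of the bracket of $a$ in the round $t\le T$ in which it is pulled with $T_a(t-1)=n$. Set $g_{a,n}=0$ if there is no such round. If $g_{a,n}>0$, then $f(U_a(t))>\mu_a\ge m$, so $f(U_a(t))$ is an optimal mean not exceeding $U_a(t)$. Thus

$$
g_{a,n}>0\quad\Longrightarrow\quad g_{a,n}\text{ is a gap of }a\quad\text{and}\quad g_{a,n}\le\widehat\mu_{a,n}-\mu_a+I(\epsilon,T^{-3},n).\tag{5}
$$

Take $\delta=1/(T^2+T)\ge T^{-3}$, and put

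$$
w_n=I(\epsilon,\delta,n)+I(\epsilon,T^{-3},n),\qquad h_{a,n}=g_{a,n}\mathbb 1\{g_{a,n}\le w_n\}.
$$

By (2) and (5), $\mathbb P(g_{a,n}>w_n)\le\delta$. Since also $g_{a,n}\le(\Delta_{a,1})_+$, replacing every $g_{a,n}$ by $h_{a,n}$ loses at most $T\delta G=G/(T+1)$ in expectation. Summing (4) over $t$ and using $\frac1{T+1}\le\sum_{t>T}t^{-2}$ gives

$$
\mathcal R_T\le\frac{\pi^2}{6}G+\mathbb E\sum_{a\in\overline{A^\star}}\sum_{n=1}^T h_{a,n}.\tag{6}
$$

**Summation.** We have $w_n\le v_n$, where $v_n=2I(\epsilon,T^{-3},n)=L(n^{-1/2}+\epsilon)/(2-4\epsilon)$. Moreover,

$$
\theta\le x\le v_n\quad\Longrightarrow\quad x\le L/\sqrt n,\tag{7}
$$

because $(2-4\epsilon)x\le L/\sqrt n+\epsilon L\le L/\sqrt n+(1-4\epsilon)x$. A nonzero $h_{a,n}$ is a positive gap of $a$, so it is at least $\Delta_a\ge\theta$. Hence it satisfies $\Delta_a\le h_{a,n}\le L/\sqrt n$, and

$$
\sum_n h_{a,n}\le\sum_{1\le n\le L^2/\Delta_a^2}\frac{L}{\sqrt n}\le\frac{2L^2}{\Delta_a}=\frac{96C^2\sigma^2\log T}{\Delta_a}.\tag{8}
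$$

Substituting (8) into (6) proves the theorem. □

**Remark 2.** With $f(u)=u$, inequality (4) is the usual optimism bound, valid for exact maximization over any family of feasible sets. Its terms can be arbitrarily small positive numbers, so they keep accumulating. Rounding forces every positive term of a sub-optimal arm to be at least $\Delta_a$, which cuts off the sum in (8). The matroid is used only to justify this rounding.

The same argument covers larger contamination. Let $\Delta_a^\theta$ be the smallest gap of $a$ exceeding $\theta$, or $\infty$ if there is none. Let $G_\theta$ be the sum of all gaps $\Delta_{a,k}$ exceeding $\theta$.

**Theorem 2 (Instance-Dependent Bound).** If $\epsilon<1/4$, then

$$
\mathcal R_T\le96C^2\sigma^2\sum_{a\in\overline{A^\star}}\frac{\log T}{\Delta_a^\theta}+\frac{\pi^2}{6}G_\theta+\frac{4\sqrt3C\sigma K\epsilon}{1-4\epsilon}T\sqrt{\log T}.
$$

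*Proof of Theorem 2.* The last term equals $K\theta T$. For $T=1$, we have $\theta=0$ and $\mathcal R_1\le G=G_\theta$. For $T\ge2$, replace $m$ by $m+\theta$ in the definition of $f$. Inequality (4) still holds, and its first sum has expectation at most

$$
t^{-2}\sum_{b\in A^\star}(\mu_b-m-\theta)_+\le G_\theta/t^2 .
$$

Over all rounds, the brackets of the second sum that are at most $\theta$ contribute at most $K\theta T$. Set $g_{a,n}=0$ for these. Any remaining bracket has $f(U_a(t))>\mu_a+\theta\ge m+\theta$, so (5) holds with a gap exceeding $\theta$. Passing from $g$ to $h$ therefore costs at most $G_\theta/(T+1)$. By (7), inequality (8) holds with $\Delta_a^\theta$ in place of $\Delta_a$. Adding the contributions as in (6) gives the claim. □

**Remark 3.** Theorem 4 of [1] has the same linear term, but its other terms are those of Theorem 1 restricted to $\mathcal S=\{a:\Delta_a\ge\theta\}$. Theorem 2 implies that statement whenever no arm has $\Delta_a<\theta<\Delta_{a,1}$. Otherwise the statement can fail; see Example 2.

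**Theorem 3 (Instance-Independent Bounds).** If $\epsilon<1/4$, then

$$
\mathcal R_T\le4\sqrt6\,C\sigma\sqrt{(N-K)KT\log T}+\frac{\pi^2}{6}G+K\theta T.
$$

Under the hypothesis of Theorem 1, the last term can be dropped.

*Proof of Theorem 3.* Again we may assume $T\ge2$. Use the original $f$, and note that the derivation of (6) did not use $\theta\le\Delta_{\min}$. The terms with $0<h_{a,n}<\theta$ total at most $K\theta T$, and there are none if $\theta\le\Delta_{\min}$.

Let $M_a$ be the largest $n$ for which $h_{a,n}$ is positive and at least $\theta$, or $0$ if there is none. Arm $a$ is pulled at least $M_a$ times, so $\sum_aM_a\le KT$. If $M_a>0$, then $v_{M_a}\ge\theta$. By the numerical estimate in Lemma 2 (Appendix A) and the Cauchy–Schwarz inequality, the remaining terms total at most

$$
\sum_{a\in\overline{A^\star}}\sum_{n\le M_a}w_n\le\sum_{a\in\overline{A^\star}}L\sqrt{2M_a}\le L\sqrt{2(N-K)KT}.
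$$

This is the first term of the bound. □

**Remark 4.** When all gaps are at most $1$, we have $G\le(N-K)K$, and Theorem 3 gives [1, Theorems 3 and 5] with their stated constants. The proofs in [1] use this normalization implicitly.

## 4. Necessity of the Corrections

**Example 1 (The bonus must depend on $C$).** Take $K=1$, $N=2$, $\epsilon=0$ and $\sigma=1$. Arm 1 is uniform on $\{0,2\}$, and arm 2 always returns $1/2$. For $\beta>0$, the sample mean minus $\beta/\sqrt n$ satisfies Definition 1 with $C=2+2\beta$. Use it with the bonus $\sqrt{4\log t/n}$ up to time $T=\lfloor e^{\beta^2/4}\rfloor$, so that $d_t=\beta-2\sqrt{\log t}\ge0$ throughout.

With probability $1/2$, the initial observation of arm 1 is $0$. Its index is then $-d_t$, while that of arm 2 is $1/2-d_t/\sqrt n>-d_t$, so arm 1 is never played. Hence $\mathcal R_T\ge T/4$. For large $\beta$, this exceeds the bound of Theorem 1, which is $O(\beta^4)$.

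**Example 2 (The sums cannot be restricted to $\mathcal S$).** Take the matroid with bases $\{1,3\}$ and $\{2,3\}$. Let $T=2$, and let $\epsilon>0$ be small enough that $\theta<1$. The adversary does nothing. The arms are independent unit-variance Gaussians with mean vector

$$
\big(1,\ \tfrac12,\ \tfrac{1+\theta}2\big)\qquad\text{or}\qquad\big(\tfrac12,\ 1,\ \tfrac{1+\theta}2\big).
$$

In both instances, the only sub-optimal arm has gaps $1/2$ and $\theta/2$, so it lies outside $\mathcal S$. The bound in [1, Theorem 4] is thus $4\theta$, which tends to $0$ with $\epsilon$. However, the two laws of the initial observations have a total variation distance $d<1$ that does not depend on $\epsilon$. On one of the instances, any learner errs in round 1 with probability at least $(1-d)/2$, and so $\mathcal R_T\ge(1-d)/4$.

## 5. Conclusion

The regret guarantee of `ROMM` follows from applying greedy optimality to rounded indices. The resulting inequality (4) is deterministic and holds for arbitrary indices. It is therefore available for any learner that plays a greedy basis, whatever estimator or exploration rule it uses.

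## Appendix A. A Numerical Estimate

The following lemma serves only to match the constant $4\sqrt6$ in Theorem 3. Theorems 1 and 2 do not use it.

**Lemma 2.** Let $T\ge2$, $\epsilon<1/4$ and $1\le M\le T$. If $v_M\ge\theta$, then $\sum_{n\le M}w_n\le L\sqrt{2M}$.

*Proof of Lemma 2.* Put $s=\sqrt M$. By (7), $\theta\le v_M\le L/s$. This gives $\epsilon\le1/(s+4)$, and hence $2-4\epsilon\ge(2s+4)/(s+4)$. Since $\sum_{n\le M}n^{-1/2}\le2s-1$,

$$
\sum_{n\le M}v_n=Mv_M+\frac{L}{2-4\epsilon}\sum_{n\le M}\Big(\frac1{\sqrt n}-\frac1s\Big)\le L\left(s+\frac{(s-1)(s+4)}{2s+4}\right).
$$

If $M\le4$, the last fraction is at most $3s/8$, because $(s+8)(s-2)\le0$. The claim follows from $w_n\le v_n$ and $11/8<\sqrt2$.

If $M\ge5$, the fraction is at most $8s/15$, because $s^2-13s+60>0$. In this case $T\ge5$, so

$$
\frac{w_n}{v_n}=\frac12\left(1+\sqrt{\frac23+\frac{\log(1+1/T)}{3\log T}}\right)\le0.92,
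$$

since the expression decreases in $T$ and is below $0.92$ at $T=5$. Finally, $0.92\cdot\frac{23}{15}<\sqrt2$. □

## References

[1] Y. Tao, X. Cheng, F. Dressler, Z. Cai, D. Yu, Robust matroid bandit optimization: Near-optimal rates under adversarial contamination, Theoretical Computer Science 1051 (2025) 115416.

[2] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, B. Eriksson, Matroid bandits: Fast combinatorial optimization with learning, in: UAI, 2014, pp. 420–429.

[3] S. Wang, W. Chen, Thompson sampling for combinatorial semi-bandits, in: ICML, 2018.

[4] B. Kveton, Z. Wen, A. Ashkan, M. Valko, Learning to act greedily: Polymatroid semi-bandits, arXiv:1405.7752 (2014).

[5] M. S. Talebi, A. Proutiere, An optimal algorithm for stochastic matroid bandit optimization, in: AAMAS, 2016, pp. 548–556.

[6] N. Nguyen, T. Dam, Finite structural queries for asymptotically optimal matroid semi-bandits, arXiv:2612.34328 (2026).

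[7] D. Gale, Optimal assignments in an ordered set: An application of matroid theory, Journal of Combinatorial Theory 4 (1968) 176–180.

[8] J. Edmonds, Matroids and the greedy algorithm, Mathematical Programming 1 (1971) 127–136.

[9] R.-C. Tzeng, N. Ohsaka, K. Ariu, Matroid semi-bandits in sublinear time, in: ICML, 2024.

[10] Q. Wang, W. Chen, Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications, in: NeurIPS, 2017.

[11] M. Simchowitz, K. Jamieson, Non-asymptotic gap-dependent regret bounds for tabular MDPs, in: NeurIPS, 2019.

[12] P. Auer, N. Cesa-Bianchi, P. Fischer, Finite-time analysis of the multiarmed bandit problem, Machine Learning 47 (2002) 235–256.

[13] L. Niss, A. Tewari, What you see may not be what you get: UCB bandit algorithms robust to $\varepsilon$-contamination, in: UAI, 2020, pp. 450–459.
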